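# Awareness Logic with a Lattice Modality: From Kripke Lattices to Higher-Order Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kripke lattice models represent awareness by ordering the restrictions of a Kripke model by their vocabularies. The languages for which they were introduced cannot refer to this order. We add one modality, "in some strictly smaller vocabulary", to the language of explicit knowledge and determine the complexity of the resulting logic. With a countably infinite set of atoms and at least two agents, validity is $\Pi^2_1$-complete, even if all accessibility relations are equivalence relations and formulas contain no atoms. One formula is satisfiable if and only if the continuum hypothesis holds. Over the models of Heifetz, Meier and Schipper, again with at least two agents, validity is exactly as hard as in full second-order logic. For Kripke lattice models with equivalence relations, we also locate the sources of the complexity. Validity becomes $\Sigma^0_1$-complete if models may be based on sublattices, $\Pi^0_1$-complete if they have finitely many atoms, and coNP-complete if there is only one agent.

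## 1 Introduction

An agent who is unaware of something describes the world in a poorer vocabulary than the modeler does. Fagin and Halpern [9] capture this by listing the formulas available to each agent. Heifetz, Meier and Schipper (HMS) [15, 16] instead use a complete lattice of state-spaces, one for each level of expressiveness. Belardinelli and Rendsvig [4] connect the two approaches through *Kripke lattice models*, in which a Kripke model is restricted to every set of atoms and the restrictions are ordered by inclusion. When knowledge is partitional and awareness is propositionally determined, the three frameworks have the same logic of explicit knowledge [4, 12, 16].

The lattice is what sets a Kripke lattice model apart from a Fagin–Halpern model, but neither language considered in [4] has an operator for its order. A formula about explicit knowledge has the same truth value at every restriction of a world where it is defined. Two design choices therefore leave no trace in the logic. One is that the lattice is induced by syntax, while an HMS lattice is arbitrary. The other is that all restrictions are present, including those that no agent reaches. Belardinelli and Rendsvig call these redundant and suggest allowing sub-orders.

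This paper asks what the logic of Kripke lattice models is when the language can speak about the lattice. We add a modality $\Diamond$, where $\Diamond\varphi$ says that $\varphi$ holds at some strictly less expressive restriction of the current world. With it one can say, for instance, that $a$ knows that $b$ is unaware of something in $a$'s vocabulary, without naming that thing. Both design choices now matter, as Table 1 shows.

| Models | Agents | Validity | Result |
|---|---|---|---|
| Kripke lattice, partitional | $1$ | coNP-complete | Thm. 26 |
| Kripke lattice, partitional, sublattices allowed | $\ge2$ | $\Sigma^0_1$-complete | Thm. 24 |
| Kripke lattice, partitional, finitely many atoms | $\ge2$ | $\Pi^0_1$-complete | Thm. 25 |
| Kripke lattice, partitional or arbitrary | $\ge2$ | $\Pi^2_1$-complete | Thm. 20 |
| HMS | $\ge2$ | equivalent to second-order validity | Thm. 22 |

**Table 1.** The complexity of explicit knowledge with the lattice modality.

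First, validity over Kripke lattice models is complete for $\Pi^2_1$, the first universal level of third-order arithmetic. The logic thus has no recursive axiomatization and lies outside the analytical hierarchy. Which formulas belong to it depends on the continuum hypothesis.

Second, validity over HMS models is strictly harder. No computable translation reduces it to validity over Kripke lattice models.

Third, the redundant restrictions are what prevents axiomatization. If partitional models may be based on sublattices, the validities are recursively enumerable.

The closest work on awareness concerns knowledge of unawareness. Halpern and Rêgo quantify over formulas. Their first logic is undecidable [13], but both it and its successor, in which languages vary between worlds [14], have complete axiomatizations. Ågotnes and Alechina [1] obtain a decidable logic with operators for full and relative awareness, and Schipper [21] adds quantification over events to HMS structures. To our knowledge, a modality for the lattice order has not been studied.

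Outside awareness, the best-known logics of powersets under reverse inclusion are those of Medvedev and Skvortsov. They were recently shown undecidable [2, 20], but the first is co-recursively enumerable and the second recursively enumerable. They also interpret variables as arbitrary downward closed families of non-empty sets, which the atoms of a Kripke lattice model cannot denote. Complexities as high as ours are known for two-agent S5 with propositional quantifiers [3, 17], for consequence over Kripke frames [22], and for HyperCTL\* [10]. Our lower bounds concern single formulas with neither quantifiers nor variables.

The proofs adapt two known ideas. Simulating quantifiers by shrinking a set is familiar from team semantics, see e.g. [19]. Replacing variables by paths of different lengths is familiar from [7, 11]. Here they must work when the only thing observable about a vocabulary is its position in the lattice, and when that lattice need not be a powerset.

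Section 2 recalls the models and Section 3 introduces the language. Section 4 shows how the awareness of two agents can store sets. Section 5 uses this to translate the first-order language of powersets. Section 6 derives the results for Kripke lattice and HMS models, Section 7 treats the three easier cases, and Section 8 concludes.

We fix a countably infinite set $At$ of atoms and a finite set $Ag$ of agents. Except in Section 7.3, $Ag$ contains distinct agents $a$ and $b$, and hardness refers to computable many-one reductions. We work in ZFC.

## 2 Lattice Models of Awareness

### 2.1 Kripke Lattice Models

**Definition 1 ([4]).** Let $(W,R,V)$ be a Kripke model for $At$. For $w\in W$ and $X\subseteq At$, the *state* $w_X$ is the pair $(w,X)$, and $I_c(w_X)=\{v_X: wR_cv\}$. A **Kripke lattice model** adds, for each $c\in Ag$, a map $\pi_c$ on states satisfying

- **D.** $\pi_c(w_X)=w_Y$ for some $Y\subseteq X$.
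- **II.** If $\pi_c(w_X)=w_Y$ and $v_Y\in I_c(w_Y)$, then $\pi_c(v_Y)\in I_c(w_Y)$.
- **NS.** If $\pi_c(w_X)=w_Z$ and $Y\subseteq X$, then $\pi_c(w_Y)=w_{Y\cap Z}$.

The atoms *defined* at $w_X$ are those in $X$, and $p\in X$ is *true* there iff $w\in V(p)$. The *possibility set* of $c$ is $\Pi_c(w_X)=I_c(\pi_c(w_X))$. The *strict projections* of $w_X$ are the states $w_Y$ with $Y\subsetneq X$.

The state $w_X$ is the world $w$ described in the vocabulary $X$, and $\pi_c$ removes the part of that vocabulary of which $c$ is unaware.

*Remark 2.* Define $\alpha_c(w)\subseteq At$ by $\pi_c(w_{At})=w_{\alpha_c(w)}$. By NS, $\pi_c(w_X)=w_{X\cap\alpha_c(w)}$. By II, $wR_cv$ implies $\alpha_c(w)\subseteq\alpha_c(v)$. Conversely, any $\alpha_c$ with the latter property defines a map satisfying D, II and NS.

**Definition 3.** $\mathbf{KLM}$ is the class of Kripke lattice models. $\mathbf{KLM}_{EQ}$ is the class of **partitional** ones, in which every $R_c$ is an equivalence relation. $\mathbf{KLM}_{fin}$ is the class of partitional Kripke lattice models for finite subsets of $At$.

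A **pruned model** is a model in $\mathbf{KLM}_{EQ}$ together with a sublattice $\mathcal X$ of $\mathcal P(At)$ that contains $\emptyset$, $At$ and every $\alpha_c(w)$. Its states are only the $w_X$ with $X\in\mathcal X$. $\mathbf{KLM}_{sub}$ is the class of pruned models.

### 2.2 HMS Models

**Definition 4 ([15, 16]).** An **HMS model** has a complete lattice $(\mathcal S,\preceq)$ of disjoint non-empty state-spaces and surjective, commuting projections $r^{S'}_S:S'\to S$ for $S\preceq S'$, with $r^S_S$ the identity. Write $s_S$ and $E_S$ for the projections to $S$ of a state and of a set. For $E\subseteq S$, let $E^\uparrow=\bigcup_{S'\succeq S}(r^{S'}_S)^{-1}(E)$. Each agent has a map $\Pi_c$ from states to sets of states satisfying

- **Conf.** If $s\in S'$, then $\Pi_c(s)\subseteq S$ for some $S\preceq S'$.
- **Gref.** $s\in\Pi_c(s)^\uparrow$.
- **Stat.** If $t\in\Pi_c(s)$, then $\Pi_c(t)=\Pi_c(s)$.
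- **PPI.** If $s\in S'$ and $S\preceq S'$, then $\Pi_c(s)^\uparrow\subseteq\Pi_c(s_S)^\uparrow$.
- **PPK.** If $S\preceq S'\preceq S''$, $s\in S''$ and $\Pi_c(s)\subseteq S'$, then $\Pi_c(s)_S=\Pi_c(s_S)$.

The valuation gives each atom $p$ a space $S_p$ and a set $E_p\subseteq S_p$. The atom is *defined* on $S_p^\uparrow$ and *true* on $E_p^\uparrow$. The *strict projections* of $s\in S'$ are the states $s_S$ with $S\prec S'$.

## 3 A Language for the Lattice

**Definition 5.** With $p\in At$ and $c\in Ag$, the language $\mathcal L^\Diamond$ is given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_c\varphi\mid\Diamond\varphi .$$
Let $At(\varphi)$ be the set of atoms in $\varphi$, and call $\varphi$ *defined* at a state if all these atoms are. In any of the above models, $\top$ holds everywhere, and

- $s\vDash p$ iff $p$ is defined and true at $s$;
- $s\vDash\neg\varphi$ iff $\varphi$ is defined at $s$ and $s\nvDash\varphi$;
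- $s\vDash\varphi\wedge\psi$ iff $s\vDash\varphi$ and $s\vDash\psi$;
- $s\vDash K_c\varphi$ iff $\varphi$ is defined at $s$ and $t\vDash\varphi$ for all $t\in\Pi_c(s)$;
- $s\vDash\Diamond\varphi$ iff $t\vDash\varphi$ for some strict projection $t$ of $s$.

A formula is **valid** over a class if it holds wherever it is defined, that is, if its negation is unsatisfiable.

Without $\Diamond$, these are the language $\mathcal L$ of explicit knowledge, its semantics and its notion of validity from [4, 16]. We write $\hat K_c=\neg K_c\neg$ and $\Box=\neg\Diamond\neg$, and put $\Diamond^{\le}\varphi=\varphi\vee\Diamond\varphi$ and $\Box^{\le}\varphi=\varphi\wedge\Box\varphi$.

*Remark 6.* Adding only the reflexive modality to $\mathcal L$ would change nothing. By induction, an $\mathcal L$ formula has the same truth value at $w_X$ and $w_Y$ if it is defined at both, so $\Diamond^\le\varphi$ would be equivalent to $\varphi$. Formulas with $\Diamond$ lack this invariance. Their truth sets need not be events in the HMS sense, which is why Definition 5 is stated pointwise.

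### 3.1 Frames as a Semantics for Atom-Free Formulas

Our lower bounds use only *atom-free* formulas, those with $At(\varphi)=\emptyset$. They are defined everywhere, and for them all the model classes can be treated at once.

**Definition 7.** A **frame** over a bounded lattice $L$ is a tuple $(L,W,R,\alpha)$ with $W\neq\emptyset$, $R_c\subseteq W^2$ and $\alpha_c:W\to L$, such that $wR_cv$ implies $\alpha_c(w)\le\alpha_c(v)$. It is *partitional* if each $R_c$ is an equivalence relation. Atom-free formulas are evaluated on $W\times L$, with classical connectives and

- $(w,x)\vDash K_c\varphi$ iff $(v,x\wedge\alpha_c(w))\vDash\varphi$ for all $v\in R_c(w)$;
- $(w,x)\vDash\Diamond\varphi$ iff $(w,y)\vDash\varphi$ for some $y<x$.

By Remark 2, a Kripke lattice model is a frame over $\mathcal P(At)$ with a valuation, and a pruned model is a partitional frame over $\mathcal X$ with a valuation. For HMS models we use variants of the $L$- and $H$-transforms of [4] that leave the lattice unchanged.

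**Proposition 8.** *Let $\varphi$ be atom-free and let $L$ be a complete lattice.*

*(a) If $\varphi$ is satisfiable in an HMS model with lattice $L$, then it is satisfiable in a frame over $L$.*

*(b) If $\varphi$ is satisfiable in a partitional frame over $L$, then it is satisfiable in an HMS model whose lattice is isomorphic to $L$.*

*Proof.* (a) Each $\Pi_c(s)$ is non-empty by Gref, so it lies in a unique space $\lambda_c(s)$. PPI gives
$$\lambda_c(s_S)\preceq\lambda_c(s).\tag{$*$}$$
Let $W$ be the top space, let $\alpha_c(w)=\lambda_c(w)$, and let $wR_cv$ iff $v_{\alpha_c(w)}\in\Pi_c(w)$.

Fix $w\in W$ and put $Y=\alpha_c(w)$. If $wR_cv$, then $\lambda_c(v_Y)=Y$ by Stat, so $Y\preceq\alpha_c(v)$ by $(*)$. Hence we have a frame.

Now take any space $S$ and put $Z=S\wedge Y$. Conf and $(*)$ give $\lambda_c(w_S)\preceq Z$. PPK gives $\Pi_c(w_Z)=\Pi_c(w)_Z$, so $Z=\lambda_c(w_Z)\preceq\lambda_c(w_S)$ by $(*)$. Thus $\Pi_c(w_S)\subseteq Z$. By PPK applied to $w_S$, and surjectivity of the projections,
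$$\Pi_c(w_S)=\Pi_c(w_Z)=\Pi_c(w)_Z=\{v_Z:wR_cv\}.$$
By induction, $(w,S)$ and $w_S$ satisfy the same atom-free formulas. Every state has the form $w_S$.

(b) Take the spaces $W\times\{x\}$ for $x\in L$, with projections that keep the world, and any valuation. Let $\Pi_c(w,x)=R_c(w)\times\{x\wedge\alpha_c(w)\}$. Conf, PPI and PPK are immediate. Gref follows from reflexivity. Stat holds because $R_c(w)$ and $\alpha_c(w)$ are constant on equivalence classes. The two semantics then have the same clauses. ∎

### 3.2 Quantifying over Points

Call a minimal non-zero element of $L$ a **point**, and let $Pt(x)$ be the set of points $q\le x$. In $\mathcal P(At)$ the points are the singletons, which we identify with their elements. In every lattice, $Pt$ sends existing meets to intersections. Define
$$\mathsf{nil}=\Box\bot,\qquad \mathsf{one}=\neg\mathsf{nil}\wedge\Box\mathsf{nil},\qquad \mathsf{aw}_c=\hat K_c\neg\mathsf{nil},$$
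$$\mathsf{some}(\varphi)=\Diamond^\le(\mathsf{one}\wedge\varphi),\qquad \mathsf{all}(\varphi)=\neg\mathsf{some}(\neg\varphi).$$
At $(w,x)$, the formula $\mathsf{nil}$ says that $x=0$, and $\mathsf{one}$ says that $x$ is a point. Hence $\mathsf{some}(\varphi)$ says that $(w,q)\vDash\varphi$ for some $q\in Pt(x)$. For a point $q$, we have $(w,q)\vDash\mathsf{aw}_c$ iff $R_c(w)\ne\emptyset$ and $q\le\alpha_c(w)$. In partitional Kripke lattice models, the example from the introduction is $K_a\,\mathsf{some}(\neg\mathsf{aw}_b)$.

*Remark 9.* The model classes already differ on
$$(\mathsf{all}(\mathsf{aw}_a)\wedge\Diamond\Diamond\top)\to K_a\Diamond\Diamond\top .$$
It is valid over $\mathbf{KLM}$, since at $w_X$ its antecedent implies $X\subseteq\alpha_a(w)$ and $|X|\ge2$. It fails at the top of the one-world partitional frame over a three-element chain in which $\alpha_a$ is the middle element. Hence it fails in an HMS model.

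## 4 Storing Sets in Awareness

We want each world to carry several independent sets of points. They will be stored in $b$'s uncertainty about $a$'s awareness, and told apart by paths of different lengths.

**Definition 10.** Let $M\varphi=\hat K_a\varphi\vee\hat K_b\varphi$. For $i\ge1$, let
$$\begin{aligned}
\mathsf{end}_i&=\neg M^{i+1}\mathsf{nil}\wedge\neg M\neg M^{i+2}\mathsf{nil},\\
\theta_i&=\neg\mathsf{nil}\wedge\hat K_bM^i\mathsf{end}_i,\\
\mathsf{reg}_i&=K_a\Big(\mathsf{all}\big((\theta_i\to K_b\theta_i)\wedge(\hat K_b\theta_i\to\theta_i)\big)\wedge\hat K_b\,\mathsf{all}(\theta_i\leftrightarrow\mathsf{aw}_a)\Big).
\end{aligned}$$
The formulas $\theta_i$ are called **registers**.

The content of a register at a world is the set of points at which it holds. In an arbitrary lattice, a set of points need not have the form $Pt(y)$. The formula $\mathsf{reg}_i$ ensures that the content of $\theta_i$ does.

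**Lemma 11.** *In any frame, suppose that $u\le\alpha_a(w)$ and $(w,u)\vDash\mathsf{reg}_i$. Then for each $v\in R_a(w)$ there is $y\le u$ with $Pt(y)=\{q\in Pt(u):(v,q)\vDash\theta_i\}$.*

*Proof.* Both conjuncts under $K_a$ hold at $(v,u)$. Put $u'=u\wedge\alpha_b(v)$, and choose $v'\in R_b(v)$ with $(v',u')\vDash\mathsf{all}(\theta_i\leftrightarrow\mathsf{aw}_a)$.

Let $q\in Pt(u)$. If $(v,q)\vDash\theta_i$, then $(v',q\wedge\alpha_b(v))\vDash\theta_i$ by the first conjunct. As $\theta_i$ implies $\neg\mathsf{nil}$, it follows that $q\le u'$. For $q\le u'$, the first conjunct shows that $(v,q)\vDash\theta_i$ iff $(v',q)\vDash\theta_i$, and the latter holds iff $(v',q)\vDash\mathsf{aw}_a$. So we may take $y=u'\wedge\alpha_a(v')$ if $R_a(v')\neq\emptyset$, and $y=0$ otherwise. ∎

Over a powerset, the registers can be filled in any way we like.

**Lemma 12.** *Let $U\subseteq A$ and $C\ne\emptyset$ be sets, and let $B_1,\dots,B_m:C\to\mathcal P(U)$. There is a partitional frame over $\mathcal P(A)$ in which $C$ is an $R_a$-class, $\alpha_a=U$ on $C$, and for all $v\in C$, $1\le i\le m$ and $q\in U$,*
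$$(v,\{q\})\vDash\theta_i\iff q\in B_i(v),\qquad\text{and}\qquad(v,U)\vDash\mathsf{reg}_i .$$

*Proof.* For each $v\in C$, add a world $z_v$ and worlds $t(v,i,k)$ for $1\le i\le m$ and $0\le k\le i$. The equivalence classes are as follows, with all remaining classes singletons.

- For $a$: the set $C$, and the pairs $\{t(v,i,k),t(v,i,k+1)\}$ with $k<i$ even.
- For $b$: the *hubs* $\{v,z_v,t(v,1,0),\dots,t(v,m,0)\}$, and the pairs $\{t(v,i,k),t(v,i,k+1)\}$ with $k<i$ odd.

Let $\alpha_a(z_v)=\emptyset$, and let $\alpha_a=B_i(v)$ on $\{t(v,i,0),t(v,i,1)\}$. All other awareness values, for all agents, are $U$. Thus a path of length $i$ hangs from each hub, and its first edge preserves just the points in $B_i(v)$.

Fix $q\in U$. Obtain $W_q$ from the set of worlds by deleting the $t(v,i,k)$ with $k\ge1$ and $q\notin B_i(v)$. Let $s\in W_q$. The $M$-successors of $(s,\{q\})$ with vocabulary $\{q\}$ are given by exactly the worlds of $W_q$ that share an $a$- or $b$-class with $s$, including $s$ itself. There is a successor with vocabulary $\emptyset$ iff $s$ is some $z_v$, or some $t(v,i,0)$ with $q\notin B_i(v)$. At vocabulary $\emptyset$, every $M^k\mathsf{nil}$ holds and every $\mathsf{end}_i$ fails.

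Let $h(s)$ be the least number of $M$-steps from $(s,\{q\})$ to vocabulary $\emptyset$. Then $M^k\mathsf{nil}$ holds at $(s,\{q\})$ iff $h(s)\le k$. We have $h\le2$ on the hubs, and $h(t(v,j,k))=k+2$ when $q\in B_j(v)$.

Now $\mathsf{end}_i$ holds at $(s,\{q\})$ iff $h(s)=i+2$ and no successor has a larger value. As $i\ge1$, the first condition says that $s=t(v,j,i)$ for some $v$ and $j\ge i$ with $q\in B_j(v)$. The second then says that $j=i$.

Every walk from a hub to $t(v,i,i)$ passes through $t(v,i,0)$ and needs $i$ further steps. Hence, for every $s$ in the hub of $v$,
$$(s,\{q\})\vDash\theta_i\iff q\in B_i(v).$$
This gives the first assertion, and also the first conjunct under $K_a$ in $\mathsf{reg}_i$. The world $t(v,i,0)$ witnesses the second conjunct. ∎

## 5 Moving between Powerset Structures and Frames

**Definition 13.** A **set sentence** is a first-order sentence in the symbol $\subseteq$ and relation symbols $Q_0,\dots,Q_\ell$ of positive arity, with $Q_0$ unary. It is **bounded** if all its quantifiers have the form $\exists\xi\,(Q_0(\xi)\wedge\cdots)$. A **powerset structure** on a set $D\ne\emptyset$ is a structure $(\mathcal P(D),\subseteq,Q_0,\dots,Q_\ell)$ in which every $Q_r$ is non-empty.

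Fix a set sentence $\sigma$, written with $\neg,\wedge,\exists$ and with equality replaced by mutual inclusion. Rename its variables so that a quantifier in the scope of exactly $k-1$ others binds $\xi_k$. Let $n\ge1$ bound its quantifier depth, and put $J=\{1,\dots,n\}\times\{+,-\}$.

The idea of the translation is to use $D\times J$ as a vocabulary. To give $\xi_k$ the value $S\subseteq D$, we keep $(d,(k,+))$ for $d\in S$ and $(d,(k,-))$ for $d\notin S$, and forget the other points with index $k$. Since $\Diamond$ only moves down, later choices cannot reverse earlier ones. The tuples of each $Q_r$ are stored in the worlds that $a$ considers possible.

**Definition 14.** Choose distinct registers $F$; $P_j$ and $N_j$ for $j\in J$; $H_k$ for $1\le k\le n$; and $G_{r,s}$ for each argument place $s$ of each $Q_r$. Let
$$\begin{aligned}
\mathsf{in}_j&=\mathsf{some}(F\wedge P_j),\\
\mathsf{fit}_k(G)&=(P_{k,+}\to G)\wedge(P_{k,-}\to\neg G),\\
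\mathsf{code}_k&=K_a\Big(\bigwedge_{i\le k}(\mathsf{in}_{i,+}\leftrightarrow\neg\mathsf{in}_{i,-})\wedge\bigwedge_{k<i\le n}(\mathsf{in}_{i,+}\wedge\mathsf{in}_{i,-})\Big).
\end{aligned}$$
Let $\mathsf{Base}$ be the conjunction of the formulas $\mathsf{reg}_i$ for the chosen registers and the following:

1. $\hat K_a\top\wedge\mathsf{all}(\hat K_aF)$;
2. $K_a\mathsf{in}_j$, for $j\in J$;
3. $\mathsf{all}(\hat K_aP_j\to K_aP_j)$ and $K_a\mathsf{all}(\neg(P_j\wedge P_{j'}))$, for distinct $j,j'\in J$;
4. $\Box^\le\big(\hat K_a\mathsf{all}(F)\to K_a(\mathsf{some}(G)\to\mathsf{all}(G))\big)$, for $G=F$ and for each $G=G_{r,s}$;
5. $K_a\mathsf{all}(N_j\leftrightarrow\neg(F\wedge P_j))$, for $j\in J$;
6. $K_a\mathsf{all}(H_k\leftrightarrow\mathsf{fit}_k(G_{0,1}))$, for $1\le k\le n$.

The map $*$ commutes with $\neg$ and $\wedge$, and
$$\begin{aligned}
(\xi_i\subseteq\xi_k)^*&=K_a(\mathsf{in}_{i,+}\to\mathsf{in}_{k,+}),\\
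Q_r(\xi_{i_1},\dots,\xi_{i_e})^*&=\hat K_a\bigwedge_{s=1}^{e}\mathsf{all}(\mathsf{fit}_{i_s}(G_{r,s})),\\
(\exists\xi_k\,\psi)^*&=\Diamond(\mathsf{code}_k\wedge\psi^*).
\end{aligned}$$
The **translation** of $\sigma$ is $\sigma^\#=\hat K_a(\mathsf{Base}\wedge\sigma^*)$.

The translation is atom-free and computable from $\sigma$. Formulas 1–4 divide the points into blocks, one for each element of $D$, and color them by $J$. Formulas 5 and 6 supply the lattice elements needed to assign values to variables.

### 5.1 From Frames to Powerset Structures

Fix any frame and a state $(w,u)$ with $u\le\alpha_a(w)$ that satisfies $\mathsf{Base}$. Put $C=R_a(w)$ and $U=Pt(u)$. For $y\le u$, we have $(w,y)\vDash K_a\varphi$ iff $(v,y)\vDash\varphi$ for all $v\in C$. For a register $G$ and $v\in C$, write $G(v)=\{q\in U:(v,q)\vDash G\}$.

**Lemma 15.** *The sets $P_j:=P_j(v)$ do not depend on $v\in C$ and are pairwise disjoint. The family $D=\{F(v):v\in C\}$ is a non-empty partition of $U$, and each of its blocks meets each $P_j$. Every $G_{r,s}(v)$ is a union of blocks.*

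*Proof.* The first assertion is formula 3. By formulas 1 and 2, $C$ is non-empty, the sets $F(v)$ cover $U$, and each of them meets each $P_j$.

By Lemma 11, $F(v)=Pt(y)$ for some $y\le u$. Evaluating the implication in formula 4 at $(w,y)$ shows that, for every $v'\in C$, the set $F(v)$ is included in $G(v')$ or disjoint from it. For $G=F$, symmetry shows that $F(v)$ and $F(v')$ are equal or disjoint. For $G=G_{r,s}$, we obtain the last assertion. ∎

Let $\bar G_{r,s}(v)=\{d\in D:d\subseteq G_{r,s}(v)\}$. The **decoded structure** is the powerset structure on $D$ in which a symbol $Q_r$ of arity $e$ denotes
$$\{(\bar G_{r,1}(v),\dots,\bar G_{r,e}(v)):v\in C\}.$$

**Proposition 16.** *If $L$ is complete or $\sigma$ is bounded, then $(w,u)\vDash\sigma^*$ iff the decoded structure satisfies $\sigma$.*

*Proof.* For $y\le u$, let
$$tr(y)=\{(d,j)\in D\times J:Pt(y)\cap d\cap P_j\ne\emptyset\}.$$
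Thus $(v,y)\vDash\mathsf{in}_j$ iff $(F(v),j)\in tr(y)$. For $S_1,\dots,S_k\subseteq D$, say that $y$ *codes* $(S_1,\dots,S_k)$ if
$$tr(y)=\{(d,(i,+)):i>k\text{ or }d\in S_i\}\cup\{(d,(i,-)):i>k\text{ or }d\notin S_i\}.$$
Then $u$ codes the empty tuple, and $(w,y)\vDash\mathsf{code}_k$ iff $y$ codes some $k$-tuple. In the three claims below, suppose that $y$ codes $(S_1,\dots,S_k)$. In the first two, suppose also that $k<n$.

*Claim 1. If $z\le y$ codes a $(k+1)$-tuple, then that tuple extends $(S_1,\dots,S_k)$.*

We have $tr(z)\subseteq tr(y)$. For $i\le k$ and $d\in D$, each of these sets contains exactly one of $(d,(i,+))$ and $(d,(i,-))$, so they contain the same one.

*Claim 2. Let $S\subseteq D$. If $L$ is complete or $S\in Q_0$, then some $z<y$ codes $(S_1,\dots,S_k,S)$.*

The pairs to be removed from $tr(y)$ form the non-empty set
$$\Delta=\{(d,(k+1,+)):d\notin S\}\cup\{(d,(k+1,-)):d\in S\}.$$
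It suffices to find $x\in L$ with
$$Pt(x)=U\setminus\bigcup_{(d,j)\in\Delta}(d\cap P_j).$$
Indeed, the sets $d\cap P_j$ are pairwise disjoint, so $z=y\wedge x$ then has $tr(z)=tr(y)\setminus\Delta$. In particular, $z\neq y$.

By formula 5 and Lemma 11, each $U\setminus(d\cap P_j)$ equals $Pt(x_{d,j})$ for some $x_{d,j}\le u$. If $L$ is complete, let $x=\bigwedge_{(d,j)\in\Delta}x_{d,j}$. If instead $S=\bar G_{0,1}(v)$ for some $v\in C$, then the required set of points is $H_{k+1}(v)$ by formula 6 and Lemma 15, and Lemma 11 provides $x$.

*Claim 3. For $i\le k$, $v\in C$ and $G=G_{r,s}$, we have $(v,y)\vDash\mathsf{all}(\mathsf{fit}_i(G))$ iff $\bar G(v)=S_i$.*

The blocks that meet $Pt(y)\cap P_{i,+}$ are exactly those in $S_i$, and $G(v)$ is a union of blocks. So $(v,y)\vDash\mathsf{all}(P_{i,+}\to G)$ iff $S_i\subseteq\bar G(v)$. Likewise, $(v,y)\vDash\mathsf{all}(P_{i,-}\to\neg G)$ iff $D\setminus S_i$ is disjoint from $\bar G(v)$.

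Now let $\psi$ occur in $\sigma$ in the scope of exactly $k$ quantifiers. We show by induction on $\psi$ that, whenever $y\le u$ codes $(S_1,\dots,S_k)$,
$$(w,y)\vDash\psi^*\iff\text{the decoded structure satisfies }\psi[S_1,\dots,S_k].$$
For inclusions, this follows from the meaning of $\mathsf{in}_j$. For the $Q_r$, it follows from Claim 3. The Boolean steps are immediate. For $\psi=\exists\xi_{k+1}\chi$, the direction from left to right follows from Claim 1 and the induction hypothesis. The converse follows from Claim 2 and the induction hypothesis, since a witness belongs to $Q_0$ when $\sigma$ is bounded. Taking $\psi=\sigma$ and $y=u$ finishes the proof. ∎

**Corollary 17.** *Suppose that $\sigma^\#$ is satisfiable in a frame $(L,W,R,\alpha)$, and that $L$ is complete or $\sigma$ is bounded. Then $\sigma$ holds in a powerset structure on a set $D$ with $|D|\le|Pt(1)|$, in which $|Q_r|\le|W|$ for all $r$.*

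*Proof.* Let $(w_0,x)\vDash\sigma^\#$ and $u=x\wedge\alpha_a(w_0)$. Some $w\in R_a(w_0)$ has $(w,u)\vDash\mathsf{Base}\wedge\sigma^*$, and $u\le\alpha_a(w_0)\le\alpha_a(w)$. By Proposition 16, the decoded structure is as required. ∎

### 5.2 From Powerset Structures to Frames

**Proposition 18.** *If $\sigma$ holds in a powerset structure on $D$ and $|A|\ge2n|D|$, then $\sigma^\#$ is satisfiable in a partitional frame over $\mathcal P(A)$.*

*Proof.* Identify $U=D\times J$ with a subset of $A$. Let $C=D\times Q_0\times\dots\times Q_\ell$, which is non-empty. For $v=(d,\mathbf S_0,\dots,\mathbf S_\ell)\in C$, prescribe
$$F(v)=\{d\}\times J,\qquad P_j(v)=D\times\{j\},\qquad G_{r,s}(v)=(\mathbf S_r)_s\times J,$$
where $(\mathbf S_r)_s$ is the $s$-th entry of the tuple $\mathbf S_r$. Prescribe $N_j(v)$ and $H_k(v)$ as formulas 5 and 6 require.

Take the frame that Lemma 12 provides for these contents, and any $w\in C$. Then $(w,U)\vDash\mathsf{Base}$. Formula 4 holds because a subset of one block is included in, or disjoint from, any union of blocks. The other conjuncts hold by construction.

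The map $d\mapsto\{d\}\times J$ induces an isomorphism from the given structure to the decoded one. Since $\mathcal P(A)$ is complete, Proposition 16 gives $(w,U)\vDash\sigma^*$. As $R_a$ is reflexive and $\alpha_a(w)=U$, we get $(w,U)\vDash\sigma^\#$. ∎

## 6 The Lattice Logics of Kripke Lattice and HMS Models

A $\Sigma^2_1$ formula of arithmetic consists of existential quantifiers over subsets of $\mathcal P(\mathbb N)$, followed by a formula that quantifies only over numbers and sets of numbers. A set of numbers is $\Pi^2_1$ if such a formula defines its complement. Second-order logic is always taken with its full semantics. The next lemma collects standard codings.

**Lemma 19.** *From a sentence $\tau$ of each of the following kinds, one can compute a set sentence $\sigma$ as stated.*

*(a) For a $\Sigma^2_1$ sentence: $\tau$ is true iff $\sigma$ holds in a powerset structure on a countable set.*

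*(b) For a second-order sentence: $\tau$ is satisfiable iff $\sigma$ holds in some powerset structure.*

*(c) For a relational first-order sentence: $\sigma$ is bounded, and $\tau$ is satisfiable iff $\sigma$ holds in some powerset structure, iff it holds in one on a countable set. Moreover, $\tau$ has a finite model iff $\sigma$ holds in a powerset structure on a finite set.*

*Proof.* We may ignore the requirement that $Q_1,\dots,Q_\ell$ be non-empty. To restore it, pass to the disjunction, over all subsets of these symbols, of the sentences obtained by making the symbols in the subset identically false. Singletons are definable from $\subseteq$, so set sentences can quantify over both elements and subsets of $D$.

(a) State that some of the relation symbols define a model of the second-order Peano axioms on the singletons. Add the part of $\tau$ that follows its third-order quantifiers, reading the third-order variables as further unary relation symbols.

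(b) Assume that $\tau$ is relational, and quantify its non-logical symbols existentially. State that a ternary symbol defines an injection $D\times D\to D$. Relations on $D$ of any arity are then coded by subsets of $D$. Using these codes, state that $\tau$ holds relativized to some non-empty subset of $D$. A model of the resulting sentence yields a model of $\tau$. Conversely, the domain of any model of $\tau$ is included in an infinite set $D$, and such a set admits the injection.

(c) Relativize $\tau$ to a fresh symbol $Q_0$. A model of $\tau$ with domain $D$ gives a powerset structure on $D$, with $Q_0$ the set of singletons. Conversely, in any powerset structure satisfying $\sigma$, the set $Q_0$ carries a model of $\tau$. Both directions preserve finiteness, and the Löwenheim–Skolem theorem gives countability. ∎

**Theorem 20.** *Let $|Ag|\ge2$. Validity of $\mathcal L^\Diamond$ formulas is $\Pi^2_1$-complete over $\mathbf{KLM}_{EQ}$ and over $\mathbf{KLM}$. Over every class between these two, validity of atom-free formulas is $\Pi^2_1$-hard.*

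*Proof.* *Hardness:* Let $\tau$ be a $\Sigma^2_1$ sentence, and take $\sigma$ from Lemma 19(a). If $\tau$ is true, then Proposition 18 with $A=At$ shows that $\sigma^\#$ is satisfiable in $\mathbf{KLM}_{EQ}$. Conversely, $\mathcal P(At)$ is complete and has countably many points. So if $\sigma^\#$ is satisfiable in $\mathbf{KLM}$, then $\tau$ is true by Corollary 17. Over each class in question, $\neg\sigma^\#$ is therefore valid iff $\tau$ is false.

*Membership:* Suppose that $w_X\vDash\varphi$. For each world $v$, set $Y\subseteq At$, agent $c$ and formula $\psi$ such that some state in $\Pi_c(v_Y)$ does not satisfy $\psi$, choose the world of one such state. Closing $\{w\}$ under these choices gives at most $2^{\aleph_0}$ worlds. The restriction to them is a Kripke lattice model, partitional if the original is. By induction, it preserves satisfaction.

We may therefore assume that $W\subseteq\mathcal P(\mathbb N)$, and identify $At$ with $\mathbb N$. Then $W$, $R$, $V$, $\alpha$ and the satisfaction relation are coded by finitely many subsets of $\mathcal P(\mathbb N)$. The conditions on models and the clauses of Definition 5 quantify only over numbers and sets of numbers. So satisfiability is $\Sigma^2_1$ for both classes. ∎

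Since Proposition 8 preserves the lattice, the hardness proof also covers HMS models whose spaces are indexed by the subsets of $At$, as in [5].

**Corollary 21.** *Let $|Ag|\ge2$. The following hold for both $\mathbf{KLM}_{EQ}$ and $\mathbf{KLM}$.*

*(a) Some atom-free formula is satisfiable, but only in models with at least $2^{\aleph_0}$ worlds.*

*(b) There is an atom-free formula for which ZFC proves that it is satisfiable iff the continuum hypothesis holds.*

*Proof.* (a) Let $\sigma_1$ say that $Q_1$ is a strict linear order of $\mathcal P(D)$ with no greatest element. It has a model on $D$ iff $D$ is infinite, and then $|Q_1|\ge2^{\aleph_0}$. Apply Corollary 17 and Proposition 18 to $\sigma_1$.

(b) Let $\sigma_2$ add to $\sigma_1$ that, for every $\xi$, the relation $Q_2(\xi,\cdot,\cdot)$ is a partial function on the singletons whose range contains all $Q_1$-predecessors of $\xi$. It has a model on a countable set iff $\mathcal P(\mathbb N)$ has a linear order with no greatest element in which each element has countably many predecessors.

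Under the continuum hypothesis, a well-order of type $\omega_1$ is such an order. Conversely, in such an order any subset of size $\aleph_1$ is cofinal, so $2^{\aleph_0}\le\aleph_1\cdot\aleph_0=\aleph_1$. Hence $\sigma_2^\#$ is as required. ∎

An HMS lattice may have any number of points, so the same translation yields more.

**Theorem 22.** *Let $|Ag|\ge2$. Validity of $\mathcal L^\Diamond$ formulas over HMS models is many-one equivalent to validity in second-order logic. The same holds for atom-free formulas.*

*Proof.* Let $\tau$ be a second-order sentence, and take $\sigma$ from Lemma 19(b). If $\tau$ is satisfiable, then $\sigma^\#$ is satisfiable in an HMS model by Propositions 18 and 8(b). The converse follows from Proposition 8(a) and Corollary 17. So $\neg\tau$ is valid iff $\neg\sigma^\#$ is.

For the other reduction, fix $\varphi$. Present an HMS model, with its valuation restricted to $At(\varphi)$, as a structure in a finite signature whose elements are the states and the spaces. Completeness of the lattice is a second-order condition. The remaining conditions of Definition 4 are first-order, and so is satisfaction of $\varphi$ at some state. Their conjunction is computable from $\varphi$, and is satisfiable iff $\varphi$ is. ∎

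**Corollary 23.** *Let $|Ag|\ge2$. Validity of $\mathcal L^\Diamond$ formulas over HMS models is not Turing reducible to validity over $\mathbf{KLM}_{EQ}$ or over $\mathbf{KLM}$.*

*Proof.* Otherwise, by Theorems 20 and 22, second-order validity would be definable in third-order arithmetic. The standard model of third-order arithmetic is characterized up to isomorphism by a second-order sentence. Its truth set would therefore be definable in it, contradicting Tarski's theorem. ∎

## 7 Fewer Restrictions, Fewer Atoms, Fewer Agents

The proof of Theorem 20 uses all restrictions, infinitely many atoms and two agents. We show for partitional models that each is needed. We use the theorems of Church–Turing and Trakhtenbrot: for relational first-order sentences, satisfiability is $\Pi^0_1$-complete and finite satisfiability is $\Sigma^0_1$-complete, see [6].

### 7.1 Pruned Models

**Theorem 24.** *Let $|Ag|\ge2$. Validity of $\mathcal L^\Diamond$ formulas over $\mathbf{KLM}_{sub}$ is $\Sigma^0_1$-complete.*

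*Proof.* *Hardness:* Take $\tau$ and $\sigma$ as in Lemma 19(c). If $\tau$ is satisfiable, then by Proposition 18, $\sigma^\#$ is satisfiable in a pruned model with $\mathcal X=\mathcal P(At)$. If $\sigma^\#$ is satisfiable in any pruned model, then $\tau$ is satisfiable by Corollary 17, since $\sigma$ is bounded.

*Membership:* Given $\varphi$, use a first-order language with sorts for worlds, atoms and vocabularies. It has symbols for membership, $R_c$, $\alpha_c$ and $V$, and a constant for each atom of $\varphi$. A recursive set of axioms states that:

- there are infinitely many atoms, and the constants are distinct;
- vocabularies are extensional, are closed under binary union and intersection, and include the empty and the full vocabulary;
- each $R_c$ is an equivalence relation, and $\alpha_c$ is constant on its classes.

Satisfaction of $\neg\varphi$ at some state is expressed by a first-order sentence. Every pruned model satisfies the axioms. Conversely, a countable model of the axioms becomes a pruned model when its atom sort is identified with $At$ in a way that respects the constants. By the Löwenheim–Skolem and completeness theorems, $\varphi$ is valid iff that sentence is refutable from the axioms. ∎

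Pruned models thus relate to Kripke lattice models as Henkin models relate to full models of higher-order logic.

### 7.2 Finite Sets of Atoms

**Theorem 25.** *Let $|Ag|\ge2$. Validity of $\mathcal L^\Diamond$ formulas over $\mathbf{KLM}_{fin}$ is $\Pi^0_1$-complete.*

*Proof.* *Hardness:* Take $\tau$ and $\sigma$ as in Lemma 19(c). By Corollary 17 and Proposition 18, $\tau$ has a finite model iff $\sigma^\#$ is satisfiable in $\mathbf{KLM}_{fin}$.

*Membership:* Finite models can be enumerated and checked, so it suffices to make the set of worlds finite. We adapt the usual filtration for S5, cf. [8]. Let $\varphi$ be satisfied in a model for a finite $At'\subseteq At$. Identify $w$ and $v$ if $\alpha_c(w)=\alpha_c(v)$ for all $c$, and $w_X$ and $v_X$ satisfy the same subformulas of $\varphi$ for all $X\subseteq At'$. There are finitely many classes $[w]$. They inherit $\alpha$ and the valuation of $At(\varphi)$, and other atoms are valued arbitrarily.

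Let $[w]R'_c[v]$ iff $\alpha_c(w)=\alpha_c(v)$ and, for all $X$, the states $w_X$ and $v_X$ satisfy the same subformulas of the form $K_c\psi$. This defines a model in $\mathbf{KLM}_{fin}$, and $wR_cv$ implies $[w]R'_c[v]$.

By induction, $w_X$ and $[w]_X$ satisfy the same subformulas. Only the case of a formula $K_c\psi$ defined at $w_X$ needs comment. If it fails at $w_X$, the class of a witness is a witness in the quotient. If it holds at $w_X$ and $[w]R'_c[v]$, then it holds at $v_X$. By reflexivity, $\psi$ then holds at $v_{X\cap\alpha_c(v)}=v_{X\cap\alpha_c(w)}$, and the induction hypothesis applies. ∎

### 7.3 A Single Agent

A single agent with a partition has the same awareness in all the worlds she considers possible. The lattice modality can then only count atoms, and Ladner's selection argument for S5 [18] can be adapted.

**Theorem 26.** *Let $Ag=\{a\}$. Validity of $\mathcal L^\Diamond$ formulas over $\mathbf{KLM}_{EQ}$ is coNP-complete under polynomial-time reductions.*

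*Proof.* Hardness is inherited from propositional logic. For membership, let $w_X\vDash\varphi$. We may assume that $W$ is the class of $w$, so that $\alpha_a$ has a constant value $A$. Let the *size* of $Y\subseteq At$ be the pair $(|Y\cap A|,|Y\setminus A|)$. Its *$t$-profile* is this pair with both entries truncated at $t$. Put $m=|At(\varphi)|$, and let $\delta(\psi)$ be the nesting depth of $\Diamond$ in $\psi$.

*Claim. Let $\psi$ be a subformula of $\varphi$ and $t\ge m+\delta(\psi)$. If $Y$ and $Y'$ include $At(\psi)$ and have the same $t$-profile, then $v_Y\vDash\psi$ iff $v_{Y'}\vDash\psi$, for every world $v$.*

We use induction on $\psi$. The atomic and Boolean cases are immediate. For $K_a\chi$, both sides fail if $At(\chi)\not\subseteq A$. Otherwise the induction hypothesis applies to $Y\cap A$ and $Y'\cap A$.

For $\Diamond\chi$, suppose that $v_Z\vDash\chi$ with $Z\subsetneq Y$. Then $At(\chi)\subseteq Z$. As $t-1\ge m$, there is a set $Z'$ with $At(\chi)\subseteq Z'\subseteq Y'$ whose size is the $(t-1)$-profile of $Z$. By the induction hypothesis, $v_{Z'}\vDash\chi$. If $Z'=Y'$, then both entries of the size of $Y'$ are below $t$, so $Y$ has the same size. Then $Y$ is finite and $|Y|=|Z'|\le|Z|$, a contradiction. Hence $v_{Y'}\vDash\Diamond\chi$. The converse is symmetric, which proves the claim.

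Put $t=m+\delta(\varphi)$. For each subformula $K_a\chi$ and each $t$-profile, select a world $v$, if there is one, such that $v_Y\nvDash\chi$ for some $Y$ of that profile with $At(\chi)\subseteq Y\subseteq A$. By the claim, the same $v$ serves for all such $Y$. Hence restricting the model to $w$ and the selected worlds preserves satisfaction of subformulas. Only polynomially many worlds remain. By the claim we may also shrink $X$, keeping $At(\varphi)$, until both entries of its size are at most $t$.

An algorithm can now guess the worlds, their valuation on $At(\varphi)$, and the sets $X$ and $X\cap A$. It fills in a table of truth values indexed by a subformula $\psi$, a world, and the size of a set $Y$ with $At(\psi)\subseteq Y\subseteq X$. By the claim, applied to the guessed model, the entries are well defined. There are polynomially many, and each is computable in polynomial time from the entries for the immediate subformulas. So satisfiability is in NP. ∎

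## 8 Concluding Remarks

The language of explicit knowledge does not distinguish a syntactically induced lattice from an abstract one, or a full lattice from a pruned one. With two agents, one modality for the order separates all three by their complexity. Inducing the lattice from countably many atoms lowers the complexity from that of second-order logic to $\Pi^2_1$, and allowing restrictions to be omitted lowers it to $\Sigma^0_1$.

Three questions remain open. The proof of Theorem 24 gives an enumeration of the validities over pruned models through first-order logic, and we do not know a natural modal calculus for them.

The proof of Theorem 26 counts atoms, so it depends on the lattice being a powerset. We have not determined the complexity of the single-agent logic of HMS models.

Finally, our translation forgets infinitely many atoms in a single step. A modality that forgets exactly one atom would not support it, and we do not know whether the two-agent logic of that modality is decidable.

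## References

1. Ågotnes, T., Alechina, N.: A logic for reasoning about knowledge of unawareness. Journal of Logic, Language and Information 23 (2014)
2. Almeida, R.N., Knudstorp, S.B.: Medvedev logic is undecidable. arXiv:2609.13359 (2026)
3. Antonelli, G.A., Thomason, R.H.: Representability in second-order propositional poly-modal logic. Journal of Symbolic Logic 67 (2002)
4. Belardinelli, G., Rendsvig, R.K.: Awareness logic: Kripke lattices as a middle ground between syntactic and semantic models. arXiv:2106.12868 (2021)
5. Belardinelli, G., Schipper, B.C.: Implicit knowledge in unawareness structures. arXiv:2311.03608 (2023)
6. Börger, E., Grädel, E., Gurevich, Y.: The Classical Decision Problem. Springer (1997)
7. Chagrov, A., Rybakov, M.: How many variables does one need to prove PSPACE-hardness of modal logics? In: Advances in Modal Logic 4 (2003)
8. Chellas, B.F.: Modal Logic: An Introduction. Cambridge University Press (1980)
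9. Fagin, R., Halpern, J.Y.: Belief, awareness, and limited reasoning. Artificial Intelligence 34 (1988)
10. Fortin, M., Kuijer, L.B., Totzke, P., Zimmermann, M.: HyperLTL satisfiability is highly undecidable, HyperCTL\* is even harder. Logical Methods in Computer Science 21(1) (2025)
11. Halpern, J.Y.: The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. Artificial Intelligence 75 (1995)
12. Halpern, J.Y., Rêgo, L.C.: Interactive unawareness revisited. Games and Economic Behavior 62 (2008)
13. Halpern, J.Y., Rêgo, L.C.: Reasoning about knowledge of unawareness. Games and Economic Behavior 67 (2009)
14. Halpern, J.Y., Rêgo, L.C.: Reasoning about knowledge of unawareness revisited. Mathematical Social Sciences 65 (2013)
15. Heifetz, A., Meier, M., Schipper, B.C.: Interactive unawareness. Journal of Economic Theory 130 (2006)
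16. Heifetz, A., Meier, M., Schipper, B.C.: A canonical model for interactive unawareness. Games and Economic Behavior 62 (2008)
17. Kuhn, S.: A simple embedding of T into double S5. Notre Dame Journal of Formal Logic 45 (2004)
18. Ladner, R.E.: The computational complexity of provability in systems of modal propositional logic. SIAM Journal on Computing 6 (1977)
19. Lück, M.: On the complexity of linear temporal logic with team semantics. Theoretical Computer Science 837 (2020)
20. Pawlowski, P.: Medvedev logic is not decidable. It is $\Pi^0_1$-complete. Who would have guessed? arXiv:2609.11576 (2026)
21. Schipper, B.C.: Interactive awareness of unawareness. Working paper, University of California, Davis (2022)
22. Thomason, S.K.: Reduction of second-order logic to modal logic. Zeitschrift für mathematische Logik und Grundlagen der Mathematik 21 (1975)
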